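# A SHORT CONVERGENCE PROOF FOR A BILEVEL ALGORITHM INVOLVING PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh and Muu gave a linesearch algorithm that computes the solution of a variational inequality in $\mathbb{R}^n$ nearest to a given feasible point. The operator is assumed continuous and pseudomonotone with respect to the solution set, which is assumed nonempty. We give a short, self-contained proof of their convergence theorem under the original hypotheses. The last point rejected by the linesearch always approaches the current iterate, so one passage to the limit replaces the case analysis on the step sizes. We also treat their second linesearch, under an upper bound on its parameter that cannot be omitted.

**Keywords** Bilevel variational inequality · Pseudomonotonicity · Armijo linesearch · Cutting halfspaces · Convergence

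**Mathematics Subject Classification (2010)** 49M37 · 65K15 · 90C33

## 1 Introduction

Variational inequalities are a common model for optimality and equilibrium conditions (see e.g. [8]). When there are many solutions, one often wants the one closest to a prior guess. Let $C\subseteq\mathbb{R}^n$ be nonempty, closed and convex, let $F:\mathbb{R}^n\to\mathbb{R}^n$, and let $x^g\in C$ be the guess. This leads to the bilevel problem

$$\min\{\|x-x^g\| : x\in S\}, \tag{1.1}$$

in which $S$ is the solution set of the lower problem $\mathrm{VI}(C,F)$:

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge 0\quad \forall y\in C. \tag{1.2}$$

Problem (1.1) also describes the limit of Tikhonov regularization for pseudomonotone operators [7, 9].

Dinh and Muu [7] solved (1.1) by combining an extragradient step with Armijo linesearch, of the type studied in [11, 14], with two cutting halfspaces. The cutting technique goes back to Haugazeau [10]; see also [1, 2, 15, 16]. Their main result [7, Theorem 3.1] is that the iterates converge to the solution of (1.1) when $S\neq\emptyset$, $F$ is continuous and pseudomonotone with respect to $S$, and the regularizing bifunction satisfies (B1), (B2) below.

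Most of the proof in [7] is spent showing that cluster points lie in $S$. It first distinguishes whether the linesearch is performed finitely or infinitely often, and then whether the step sizes tend to zero. A dichotomy on the step sizes also appears in the analysis of closely related algorithms by Burachik and Díaz Millán [3, Theorem 4.10] and by Deng, Hu and Fang [5, Theorem 1]. The recent method of Díaz Millán [6] has a short convergence proof, but it concerns maximal monotone operators and replaces the linesearch by an assumed oracle condition.

In this paper we prove the theorem of Dinh and Muu, with its hypotheses unchanged, without these cases. Every linesearch rejects at least one trial point, and the last rejected point is exactly $1/\eta$ times as far from the iterate as the accepted one, where $\eta$ is the backtracking factor. The accepted point approaches the iterate, so the rejected point does too, whatever the step sizes do. The limit of the failed test then says that a cluster point solves (1.2). One such cluster point is enough to finish the proof. We need neither the closedness and convexity of $S$ nor the equivalence of (1.2) with its dual form. Apart from elementary analysis, we quote only two basic properties of the projection.

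## 2 Preliminaries

We write $P_K$ for the Euclidean projection onto a nonempty closed convex set $K\subseteq\mathbb{R}^n$.

**Lemma 2.1** (see e.g. [8]) *For all $a\in\mathbb{R}^n$ and $y\in K$,*

(i) $\langle a-P_K(a),\,y-P_K(a)\rangle\le0$;

(ii) $\|P_K(a)-y\|\le\|a-y\|$.

The assumptions on $F$ are those of [7]:

(A1) $F$ is continuous;

(A2) $F$ is pseudomonotone on $C$ with respect to $S$: for $x^*\in S$ and $y\in C$, the inequality $\langle F(x^*),y-x^*\rangle\ge0$ implies $\langle F(y),y-x^*\rangle\ge0$.

The premise in (A2) holds by the definition of $S$, so

$$\langle F(y),y-x^*\rangle\ge0\quad\forall y\in C,\ \forall x^*\in S. \tag{2.1}$$

Again as in [7], the bifunction $L:C\times C\to\mathbb{R}$ satisfies:

(B1) there is $\beta>0$ such that $L(x,x)=0$ and $L(x,y)\ge\frac{\beta}{2}\|x-y\|^2$ for all $x,y\in C$;

(B2) $L$ is continuous and, for each $x\in C$, the function $L(x,\cdot)$ is differentiable and strongly convex on $C$, with $\nabla_2L(x,x)=0$.

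For a fixed $\rho>0$ we put

$$c:=\frac{\beta}{2\rho},\qquad f(x,y):=\langle F(x),y-x\rangle+\frac1\rho L(x,y).$$

From the auxiliary problem principle [4, 12] we need only one implication.

**Lemma 2.2** *Assume* (B1), (B2). *If $x\in C$ and $f(x,y)\ge0$ for all $y\in C$, then $x\in S$.*

*Proof* Let $y\in C$. Since $L(x,x)=0$ and $\nabla_2L(x,x)=0$, we have

$$0\le t^{-1}f\big(x,x+t(y-x)\big)\to\langle F(x),y-x\rangle\quad\text{as } t\downarrow0. \qquad\square$$

## 3 The algorithm and its convergence

Throughout this section, $S\ne\emptyset$ and (A1), (A2), (B1), (B2) hold. The following is Algorithm 1 of [7] in our notation.

**Algorithm 1** Fix $\rho>0$ and $\eta\in(0,1)$, and set $x^1:=x^g$. For $k=1,2,\dots$:

*Step 1.* Let $y^k$ minimize $f(x^k,\cdot)$ over $C$. If $y^k=x^k$, set $u^k:=x^k$ and skip Step 2.

*Step 2.* Let $m_k$ be the least integer $m\ge0$ for which $z^{k,m}:=x^k+\eta^m(y^k-x^k)$ passes the test $\varphi_k(z^{k,m})\le0$, where

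$$\varphi_k(z):=\langle F(z),y^k-z\rangle+\frac1\rho L(x^k,y^k).$$

With $\eta_k:=\eta^{m_k}$ and $z^k:=z^{k,m_k}$, set

$$\sigma_k:=\frac{\eta_k\langle F(z^k),z^k-y^k\rangle}{(1-\eta_k)\|F(z^k)\|^2},\qquad u^k:=P_C\big(x^k-\sigma_kF(z^k)\big).$$

*Step 3.* Set $B_k:=C\cap C_k\cap D_k$, where

$$C_k:=\{y:\|u^k-y\|\le\|x^k-y\|\},\qquad D_k:=\{y:\langle x^g-x^k,y-x^k\rangle\le0\}.$$

*Step 4.* Set $x^{k+1}:=P_{B_k}(x^g)$.

In [7] the algorithm stops when $x^{k+1}\in S$. We let it run on, and justify this stopping rule in Theorem 3.1.

Several ingredients below are known, and we prove them for completeness. The finiteness of the linesearch, the bound $m_k\ge1$, and the estimates (3.1) and (3.4) are in [7]. Inequality (3.5) is standard for Haugazeau-type methods [1, 15]. The fact that the accepted point approaches the iterate appears, for another algorithm, in [3, (13)], where it is followed by the case analysis. Comparing the iterate with the last rejected point is a classical device for Armijo rules; see e.g. [13] for descent methods. Our contribution is to apply this comparison at every iteration, which gives the single chain (3.6), and to build the proof around it.

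**Remark 3.1** Let $x^k\in C$.

(i) The function $f(x^k,\cdot)$ is continuous and strongly convex, so $y^k$ exists and is unique. As $f(x^k,x^k)=0$, we have $f(x^k,y^k)\le0$, strictly if $y^k\ne x^k$. By (B1),

$$c\|x^k-y^k\|^2\le\langle F(x^k),x^k-y^k\rangle\le\|F(x^k)\|\,\|x^k-y^k\|. \tag{3.1}$$

(ii) Let $y^k\ne x^k$. The linesearch ends, because $\varphi_k(z^{k,m})\to f(x^k,y^k)<0$ as $m\to\infty$. It rejects $m=0$, because $\varphi_k(y^k)=\frac1\rho L(x^k,y^k)>0$. Hence there is a last rejected point $w^k:=z^{k,m_k-1}\in C$, and

$$w^k-x^k=\eta^{-1}(z^k-x^k),\qquad \varphi_k(w^k)\ge0. \tag{3.2}$$

When $y^k=x^k$ we put $z^k:=w^k:=x^k$ and $\sigma_k:=0$. Then (3.2) still holds, since $\varphi_k(x^k)=0$.

**Lemma 3.1** *If $x^k\in C$, then $u^k$ is well defined and*

$$c\|x^k-z^k\|^2\le\sigma_k\|F(z^k)\|^2, \tag{3.3}$$

$$\sigma_k^2\|F(z^k)\|^2\le\|x^k-x^*\|^2-\|u^k-x^*\|^2\quad\forall x^*\in S. \tag{3.4}$$

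*Proof* If $y^k=x^k$, both inequalities read $0\le0$. Otherwise $0<\eta_k<1$, and $\varphi_k(z^k)\le0$ together with (B1) gives

$$\langle F(z^k),x^k-z^k\rangle=\frac{\eta_k}{1-\eta_k}\langle F(z^k),z^k-y^k\rangle\ge c\,\eta_k\|x^k-y^k\|^2\ge c\|x^k-z^k\|^2>0.$$

So $F(z^k)\ne0$, $\sigma_k>0$, and the left-hand side equals $\sigma_k\|F(z^k)\|^2$. This proves (3.3). By (2.1),

$$\langle F(z^k),x^k-x^*\rangle\ge\langle F(z^k),x^k-z^k\rangle=\sigma_k\|F(z^k)\|^2.$$

Using Lemma 2.1(ii) and expanding the square, we obtain

$$\|u^k-x^*\|^2\le\|x^k-x^*-\sigma_kF(z^k)\|^2\le\|x^k-x^*\|^2-\sigma_k^2\|F(z^k)\|^2. \qquad\square$$

**Theorem 3.1** (Dinh and Muu [7]) *Assume* (A1), (A2), (B1), (B2) *and $S\neq\emptyset$. Then Algorithm 1 is well defined, problem* (1.1) *has a unique solution, and $\{x^k\}$ and $\{u^k\}$ both converge to it. If $x^{k+1}\in S$ for some $k$, then $x^{k+1}$ is this solution.*

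*Proof* (a) *The cuts.* We have $x^1\in C$ and $S\subseteq D_1=\mathbb{R}^n$. If $x^k\in C$ and $S\subseteq D_k$, then (3.4) shows that the closed convex set $B_k$ contains $S$. So $x^{k+1}\in C$ is defined, and $S\subseteq B_k\subseteq D_{k+1}$ by Lemma 2.1(i). By induction, the algorithm is well defined and $S\subseteq B_k$ for all $k$. In particular, $x^{k+1}$ solves (1.1) whenever it lies in $S$.

Put $d_k:=\|x^k-x^g\|$. The inequality defining $D_k$ can be rewritten as

$$\|y-x^k\|^2\le\|y-x^g\|^2-d_k^2,\quad\text{valid for all } y\in S\cup\{x^{k+1}\}\subseteq D_k. \tag{3.5}$$

Taking $y\in S$ shows that $\{d_k\}$ is bounded. Taking $y=x^{k+1}$ gives $\|x^{k+1}-x^k\|^2\le d_{k+1}^2-d_k^2$. Hence $d_k$ increases to a finite limit $d$, and $x^{k+1}-x^k\to0$. Since $x^{k+1}\in C_k$,

$$\|u^k-x^k\|\le2\|x^{k+1}-x^k\|\to0.$$

(b) *A cluster point in $S$.* The sequence $\{x^k\}$ is bounded. By (A1) and (3.1), so are $\{y^k\}$, $\{z^k\}$ and $\{F(z^k)\}$. As $u^k-x^k\to0$, inequality (3.4) gives $\sigma_k\|F(z^k)\|\to0$. Then (3.3) gives $z^k-x^k\to0$, and (3.2) gives $w^k-x^k\to0$.

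Choose a subsequence along which $(x^k,y^k)\to(\bar x,\bar y)\in C\times C$. Along it $w^k\to\bar x$ as well. For every $y\in C$, continuity, the minimality of $y^k$ and (3.2) yield, along this subsequence,

$$f(\bar x,y)=\lim f(x^k,y)\ \ge\ \lim f(x^k,y^k)=f(\bar x,\bar y)=\lim\varphi_k(w^k)\ \ge\ 0. \tag{3.6}$$

By Lemma 2.2, $\bar x\in S$.

(c) *Convergence.* Since $\bar x$ is a cluster point of $\{x^k\}$, we have $\|\bar x-x^g\|=d$. So (3.5) with $y=\bar x$ reads $\|\bar x-x^k\|^2\le d^2-d_k^2\to0$. Thus $x^k\to\bar x$, and hence $u^k\to\bar x$. Letting $k\to\infty$ in (3.5) gives

$$\|\bar x-x^g\|^2+\|y-\bar x\|^2\le\|y-x^g\|^2\quad\forall y\in S,$$

so $\bar x$ is the unique solution of (1.1). $\square$

The main theorem is now proved. As a supplement, we consider the second variant in [7], which uses the linesearch of Solodov and Svaiter [14]. Put $r^k:=x^k-y^k$ and fix $\theta>0$ (called $\sigma$ in [7]). Step 2 is replaced as follows, while the halfspaces of Step 3 are kept, since Step 4 requires them.

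*Step 2a.* Let $m_k$ be the least integer $m\ge0$ with $\langle F(z^{k,m}),r^k\rangle\ge\theta\|r^k\|^2$. With $\eta_k:=\eta^{m_k}$ and $z^k:=z^{k,m_k}$, set

$$H_k:=\{x\in C:\langle F(z^k),x-z^k\rangle\le0\},\qquad u^k:=P_{H_k}(x^k).$$

Theorem 3.2 of [7] allows every $\theta\in(0,1)$, but some restriction is necessary. Take $C=\mathbb{R}$, $F(x)=x$, $L(x,y)=\frac12(x-y)^2$, $\rho=2$, $\theta=\frac12$ and $x^g=1$. Then $r^1=2$, and the test $2(1-2\eta^m)\ge2$ fails for every $m$. We therefore prove a restricted statement.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $0<\theta<\gamma$, where $\gamma:=\beta/(2\rho)$. If $L(x,y)=\frac12\|x-y\|^2$, one may take $\gamma:=1/\rho$ instead. Then the conclusions of Theorem 3.1 hold with Step 2a in place of Step 2.*

*Proof* We have $\langle F(x^k),r^k\rangle\ge\gamma\|r^k\|^2$. In general this is (3.1). For the quadratic $L$ it follows from Lemma 2.1(i), since $y^k=P_C(x^k-\rho F(x^k))$. By continuity, the linesearch ends. By (2.1), $S\subseteq H_k$, so $\|u^k-x^*\|\le\|x^k-x^*\|$ for all $x^*\in S$. This is all that part (a) above requires of $u^k$. Hence $u^k-x^k\to0$, and $\{x^k\}$, $\{y^k\}$, $\{F(z^k)\}$ are bounded as before.

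It suffices to show that $r^k\to0$. Indeed, then $\bar y=\bar x$, the first inequality in (3.6) gives $f(\bar x,y)\ge f(\bar x,\bar x)=0$, and Lemma 2.2 and part (c) apply.

We may disregard the indices with $r^k=0$. For the others, the test and $u^k\in H_k$ give

$$\theta\|x^k-z^k\|^2\le\theta\eta_k\|r^k\|^2\le\langle F(z^k),x^k-z^k\rangle\le\langle F(z^k),x^k-u^k\rangle\to0.$$

If $m_k=0$, then $r^k=x^k-z^k$. If $m_k\ge1$, the test fails at $w^k=x^k+\eta^{-1}(z^k-x^k)\in C$, whence

$$(\gamma-\theta)\|r^k\|\le\|F(x^k)-F(w^k)\|.$$

Since $z^k-x^k\to0$ and $F$ is uniformly continuous on bounded subsets of $C$, we conclude that $r^k\to0$. $\square$
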